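# The Exact Worst-Case Ratio of Dual-Balancing for Lost-Sales Models with Kaplan's Stochastic Lead Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Janakiraman and Nagarajan proved that dual-balancing is a 2-approximation for the lost-sales inventory model with independent demands and a constant lead time. They stated the same guarantee for stochastic non-crossing lead times. We show that this extension is false, and we find the constant that replaces 2 in Kaplan's model of non-crossing lead times.

For every stationary lead-time distribution in that model, the worst-case ratio of dual-balancing over independent, possibly nonstationary demands is exactly $2/\gamma$, where $\gamma$ is the probability of the longest lead time. The ratio is infinite if the lead time is unbounded. Thus it equals 2 only when the lead time is deterministic. The counterexamples need only stationary costs and one unit of deterministic demand. The matching upper bound allows time-dependent holding costs and non-increasing ordering and penalty costs. We also show that a modified policy has guarantee $1+1/\gamma$, and that no fixed reweighting of dual-balancing does better.

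*Key words:* inventory; lost sales; stochastic lead times; dual-balancing; lower bounds

## 1. Introduction

We study the periodic-review inventory problem in which unmet demand is lost and orders arrive after random lead times, in the sequence in which they were placed. An optimal order depends on every outstanding order, so dynamic programming is practical only for short lead times. This makes simple policies with performance guarantees valuable.

The standard model of non-crossing lead times is due to Kaplan [8], in the formulation of Nahmias [11]. In each period an independent threshold is drawn, and all orders at least that old are delivered. For lost-sales systems with non-crossing lead times, Janakiraman and Roundy [7] proved convexity results for base-stock policies, and Zipkin [12] described the structure of optimal policies. Guarantees for other simple policies, such as those in [3, 5], concern stationary systems with a constant lead time.

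Levi, Pál, Roundy and Shmoys [10] introduced *dual-balancing* for models with backlogging. The policy equates the expected lifetime holding cost of the current order with the expected shortage cost assigned to that order. Levi, Janakiraman and Nagarajan [9] proved that it costs at most twice the optimum under lost sales, independent demands and a constant lead time. Their Theorem 5.2 (we use the numbering of the manuscript version) asserts the same bound for stochastic non-crossing lead times. We know of no earlier counterexample to that assertion, and of no corrected analysis.

Our main result concerns any stationary Kaplan model whose lead time $L$ has largest value $m$. Over instances with independent demands,

$$
\text{the worst-case ratio of dual-balancing is exactly }\ \frac{2}{\Pr(L=m)} .
$$

If $L$ is unbounded, there is no finite guarantee. So the factor 2 fails for *every* non-degenerate stationary distribution in the model. The constant-lead-time theorem of [9] is unaffected.

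The formula treats early and late deliveries very differently. If a supplier is one period early with probability $\varepsilon$, the ratio is $2/(1-\varepsilon)$. If the supplier is one period late with probability $\varepsilon$, the ratio is $2/\varepsilon$, which diverges as the supplier becomes more reliable. If the threshold is uniform on $\{1,\dots,m\}$, the ratio is $2m^m/m!$, which exceeds 52 at $m=5$.

The cause is specific to lost sales. Under backlogging, a late order still serves the customer for whom it was intended. Under lost sales, that customer has left and the order becomes surplus stock. Consider the last order that is certain to arrive in time for a given demand. Dual-balancing charges it only a fraction $\gamma=\Pr(L=m)$ of the shortage, because otherwise a later order could help. But it may then decline to place those later orders, since they risk becoming surplus.

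For the upper bound we introduce a *slow system*, which receives the policy's own orders at their latest possible dates. We compare this system with the actual system of the optimal policy. The matching of supply units and the amortization of lost sales over intervals are adapted from [9]. The new elements are the slow system and a comparison between two conditional laws of the delivery process. We also use the Harris inequality [2, 4]. Association has been used before in the analysis of balancing policies, by Chao et al. [1].

Section 2 defines the model and the policy. Section 3 gives the lower bounds, and Section 4 gives the matching guarantee. Section 5 treats a constant demand rate, other balancing weights, and general rules based on marginal costs.

## 2. The Lost-Sales Model with Stochastic Lead Times

There are $T$ periods. The demands $D_1,\dots,D_T$ are independent and nonnegative, with finite means. The system starts with $i_0\ge0$ units on hand and nothing on order. In period $t$, deliveries are received, an order $Q_t\ge 0$ is placed, and demand is served from stock as far as possible. Orders may be fractional.

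The unit costs of ordering, of holding stock at the end of the period, and of losing a sale are $c_t\ge0$, $h_t>0$ and $p_t\ge0$. As in [9], the sequences $c_t$ and $p_t$ are non-increasing. Costs are *stationary* if $c_t=0$, $h_t=1$ and $p_t=p$. We set $Q_t=0$ for $t\ge T$, and $D_t=h_t=p_t=0$ for $t>T$.

Let $K_2,K_3,\dots$ be independent random variables in $\{1,2,\dots\}\cup\{\infty\}$, independent of the demands. In period $s$, every outstanding order of age at least $K_s$ is delivered. Order $t$ therefore arrives in period

$$
A_t=\min\{s>t:\ K_s\le s-t\}.
$$

The sequence $A_t$ is non-decreasing. We put $A_0=1$.

Lead times are *stationary* if the $K_s$ are copies of one variable $K$ with $\Pr(K<\infty)>0$. Each $A_t-t$ then has the law of a variable $L$ with

$$
\Pr(L>j)=\prod_{i=1}^{j}\Pr(K>i). \tag{1}
$$

When $K$ takes two consecutive values, the lead times are i.i.d. copies of $K$.

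Lead times are *bounded* if each $A_t$ has a largest possible value $a_t<\infty$. The sequence $a_t$ is then non-decreasing, with $a_0=1$, and we define

$$
\gamma=\min_{1\le t\le T}\Pr(A_t=a_t).
$$

If lead times are also stationary, then $a_t=t+m$ for $t\geq 1$ and $\gamma=\Pr(L=m)$.

A policy chooses $Q_t$ as a function of $F_t=(D_1,\dots,D_{t-1},K_2,\dots,K_t)$. Both $A_t$ and $A_{t+1}$ are independent of $F_t$. We write $\mathcal C(P)$ for the total cost of policy $P$, and $OPT$ for an optimal policy. The *worst-case ratio* of $P$ for a given lead-time distribution is the supremum of $E[\mathcal C(P)]/E[\mathcal C(OPT)]$ over all the other data.

### 2.1 The dual-balancing policy

Units are consumed in the sequence in which they were ordered. Let $H_t^P$ be the ordering cost plus the lifetime holding cost of the units ordered in period $t$. Let $\Pi_t^P$ be the penalty incurred in the periods $[A_t,A_{t+1})$. Then

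$$
\mathcal C(P)=H_0+\sum_{t=1}^{T-1}H_t^P+\sum_{t=0}^{T-1}\Pi_t^P, \tag{2}
$$

where $H_0$ is the holding cost of the initial stock. The terms $H_0$ and $\Pi_0^P$ do not depend on the policy. We count them, whereas [9] drops them. Dropping them can only strengthen our lower bounds.

Given $F_t$, let $l_t(q)$ and $\pi_t(q)$ be the conditional expectations of $H_t^P$ and $\Pi_t^P$ when $Q_t=q$. The dual-balancing policy $B$ of [9, Section 5.3] orders a quantity with $l_t(q)=\pi_t(q)$. More generally, for $\beta>0$, let $B_\beta$ order a quantity with $l_t(q)=\beta\pi_t(q)$, as in the weighted policies of [6]. Our results hold however ties are broken.

If $H_0=\Pi_0^P=0$, then (2) gives

$$
E[\mathcal C(B_\beta)]=(1+\beta)\,E[\text{total penalty of }B_\beta]. \tag{3}
$$

## 3. Lower Bounds for the Dual-Balancing Policy

All instances in this section have stationary costs and $i_0=0$.

### 3.1 A seven-period example

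Let $T=7$ and $p=4$. Let $D_3=1$, with all other demands zero. Lead times are i.i.d. and uniform on $\{1,2\}$. Ordering one unit in period 1 costs $1/2$. This is optimal, because any shortfall in that order incurs an expected penalty of at least 2 per unit.

For $q\le1$ we have $l_1(q)=q/2$ and $\pi_1(q)=2(1-q)$, so $B$ orders $4/5$. For $q\le 1/5$ we then have $l_2(q)=2q$ and $\pi_2(q)=2(1/5-q)$, so $B$ orders $1/10$. Hence

$$
E[\mathcal C(B)]=2\left(\tfrac25+\tfrac15\right)=\tfrac65=2.4\,E[\mathcal C(OPT)].
$$

The example locates the gap in [9]. That analysis charges $H_t^B$ to $OPT$ if the truncated inventory position of $B$ stays below that of $OPT$ until order $t$ arrives. Otherwise it charges $\Pi_t^B$. For $t=2$, the first case occurs exactly when the order is early, and then $H_2^B=0$. The second occurs exactly when it is late, and then $\Pi_2^B=0$. Nothing is charged, although both expectations equal $1/5$. Thus Inequalities (16) and (17) of [9] do not extend to random lead times.

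### 3.2 General lead-time distributions

**LEMMA 3.1** *Suppose that lead times are stationary and bounded, with $\gamma<1$. For every $\beta>0$, the worst-case ratio of $B_\beta$ is at least $(1+\beta)/(\beta\gamma)$, even on instances with a single unit of deterministic demand.*

PROOF. Let $b=m+1$ and $D_b=1$, with all other demands zero. Take $T>2m$, and put $\mu=E[m-L]>0$. The first order always arrives by period $b$. Ordering one unit in period 1 shows that $E[\mathcal C(OPT)]\le\mu$.

For $q\le1$ we have $l_1(q)=\mu q$. Period $b$ lies in $[A_1,A_2)$ exactly when $A_2=m+2$, so $\pi_1(q)=\gamma p(1-q)^+$. Therefore

$$
1-Q_1=\frac{\mu}{\mu+\beta\gamma p}.
$$

Now let $2\le t\le m$. With conditional probability $\gamma$, order $t$ arrives in period $t+m\in(b,2m]$ and is never consumed. Hence $l_t(q)\ge\gamma(T-2m)q$. Since $\pi_t\le p$,

$$
Q_t\le \frac{\beta p}{\gamma(T-2m)} .
$$

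No later order can arrive by period $b$. By (3),

$$
\liminf_{T\to\infty}\frac{E[\mathcal C(B_\beta)]}{E[\mathcal C(OPT)]}\ \ge\ \frac{(1+\beta)p}{\mu+\beta\gamma p}.
$$

Letting $p\to\infty$ completes the proof. $\square$

When $\gamma=1$, the ratio of $B$ is at least 2 by a newsvendor example. Take $T=b=m+1$, with $D_b$ uniform on $\{0,1\}$ and no other demand. Then $B$ orders $p/(1+p)$ and has expected cost $p/(1+p)$, while ordering one unit costs $1/2$. Let $p\to\infty$.

**LEMMA 3.2** *If lead times are stationary and unbounded, the worst-case ratio of $B$ is infinite, even on instances with a single unit of deterministic demand.*

PROOF. Put $\kappa_j=\Pr(K>j)$ and $\varepsilon_j=\Pr(L>j)$. The $\kappa_j$ are positive and non-increasing, and $\rho=\kappa_{j_0}<1$ for some $j_0$. Fix $w$ with $\varepsilon_w\le1/2$. By (1), $\varepsilon_{j+w}\le\varepsilon_j/2$ for every $j$.

For a large integer $n$, place one unit of demand in period $b=n+1$, and set

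$$
p=n^2,\qquad N=\Big\lceil 4p\sum_{j=1}^n\kappa_j^{-1}\Big\rceil,\qquad T=b+w+N .
$$

Consider order $t=b-j$, where $1\le j\le n$. It arrives in $(b,b+w]$ with probability at least $\varepsilon_j/2$, so $l_t(q)\ge N\varepsilon_jq/2$. Also $\pi_t(q)\le p\Pr(A_{t+1}>b)=p\varepsilon_{j-1}$. Hence $Q_t\le 2p/(N\kappa_j)$. These orders total at most $1/2$, so $E[\mathcal C(B)]\ge n^2/2$.

Ordering one unit in period 1 costs at most $n+\varepsilon_n(p+w+N)$. By (1), $\varepsilon_n/\kappa_j\le\rho^{\,n-j_0}$ for all $j\le n$. This cost is therefore at most $n+o(1)$, and the ratio diverges with $n$. $\square$

## 4. Analysis: A Matching Guarantee

In this section lead times are bounded, but they need not be stationary.

### 4.1 The slow system

Write $C_r=D_1+\dots+D_r$ and $X_t^P=i_0+Q_1^P+\dots+Q_t^P$. Let $R_r=\max\{t:A_t\le r\}$ be the last order delivered by period $r$. The cumulative lost sales of policy $P$ satisfy

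$$
M_0^P=0,\qquad M_r^P=\max\{M_{r-1}^P,\ C_r-X^P_{R_r}\}. \tag{4}
$$

Consequently, for $s\le r$,

$$
C_r-M_s^P=\min\Big\{C_r,\ \min_{1\le j\le s}\big(C_r-C_j+X^P_{R_j}\big)\Big\}. \tag{5}
$$

For fixed order quantities, (5) is non-decreasing in each demand and non-increasing in each threshold $K_j$.

Label the units of order $t$ by $x\in(X_{t-1}^P,X_t^P]$. Unit $x$ is in stock at the end of period $r$ exactly when $r\ge A_t$ and $x>C_r-M_r^P$. If any sale is lost during $[A_t,r]$, the unit has already been consumed. So we may replace $M_r^P$ by $M^P_{A_t-1}$ in this condition, which gives

$$
H_t^P=c_tQ_t^P+\int_{X_{t-1}^P}^{X_t^P}\sum_{r\ge A_t}h_r\,\mathbb 1\big(x>C_r-M^P_{A_t-1}\big)\,dx . \tag{6}
$$

Fix a policy $P$. Its *slow system* faces the same demands and receives the quantities that $P$ actually orders, but order $t$ arrives in period $a_t$. With $\tilde R_r=\max\{t:a_t\le r\}$, its cumulative lost sales are

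$$
\tilde M_0=0,\qquad \tilde M_r=\max\{\tilde M_{r-1},\ C_r-X^P_{\tilde R_r}\}.
$$

Since $\tilde R_r\le R_r$, we have $\tilde M_r\ge M_r^P$. For $0\le t<T$, define

$$
\tilde\Pi_t=\sum_{a_t\le r<a_{t+1}}p_r(\tilde M_r-\tilde M_{r-1}),\qquad
S_t=[A_{t+1}=a_{t+1}],\qquad
\hat\Pi_t=\tilde\Pi_t\,\mathbb 1(S_t).
$$

On $S_t$, we have $R_r=\tilde R_r=t$ for all $r\in[a_t,a_{t+1})$.

We will use the following consequence of summation by parts and the monotonicity of $p_r$. If $U_0=W_0=0$ and $U_r\le W_r$ for all $r$, then

$$
\sum_r p_r(U_r-U_{r-1})\le\sum_r p_r(W_r-W_{r-1}). \tag{7}
$$

**LEMMA 4.1** *We have $\hat\Pi_t\le\Pi_t^P$ for each $t$, and*
$$
E\Big[\sum_{t\ge0}\Pi_t^P\Big]\le\frac1\gamma\,E\Big[\sum_{t\ge0}\hat\Pi_t\Big].
$$

PROOF. On $S_t$, the interval $[a_t,a_{t+1})$ is contained in $[A_t,A_{t+1})$. In each period $r$ of the smaller interval, the actual loss $(C_r-X_t^P-M^P_{r-1})^+$ is at least the slow loss $(C_r-X_t^P-\tilde M_{r-1})^+$. This proves the first claim.

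By (7), $\sum_t\Pi_t^P\le\sum_t\tilde\Pi_t$. The variable $\tilde\Pi_t$ depends only on the demands and the first $t$ orders, so it is independent of $S_t$. Thus $E[\hat\Pi_t]\ge\gamma E[\tilde\Pi_t]$. $\square$

### 4.2 Amortization against the optimal policy

Define

$$
V_s=\tilde M_s-M_s^{OPT},\qquad \delta_t=X_t^{OPT}-X_t^P,
$$

and the random sets

$$
\begin{aligned}
\mathcal T_H&=\{1\le t<T:\ V_s<\delta_t\ \text{ for all } 0\le s<A_t\},\\
\mathcal T_\Pi&=\{0\le t<T:\ V_s\ge\delta_t\ \text{ for some } 0\le s<a_t\}.
\end{aligned}
$$

The first set uses the actual arrival date and the second uses the latest possible one, so they may overlap. Since $V_0=\delta_0=0$, we have $0\in\mathcal T_\Pi$. The next two lemmas hold with probability 1.

**LEMMA 4.2** $\displaystyle\sum_{t\in\mathcal T_H}H_t^P\le\sum_{t\ge1}H_t^{OPT}$.

PROOF. Let $G_t=\max_{0\le s<A_t}V_s$, which is nonnegative and non-decreasing in $t$. For $t\in\mathcal T_H$, match unit $x\in(X_{t-1}^P,X_t^P]$ of $P$ with unit $x+G_t$ of $OPT$. The translated intervals are disjoint.

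Since $i_0<x+G_t\le X_t^{OPT}$, the matched unit was ordered in one of the periods $1,\dots,t$. It therefore cost at least $c_t$ and arrived by period $A_t$. If $P$ holds unit $x$ at the end of period $r$, then $r\ge A_t$ and

$$
C_r<x+M^P_{A_t-1}\le x+\tilde M_{A_t-1}\le x+G_t+M^{OPT}_{A_t-1}\le x+G_t+M_r^{OPT}.
$$

So $OPT$ holds the matched unit at that time as well. Integrating over the matched units proves the lemma. $\square$

**LEMMA 4.3** $\displaystyle\sum_{t\in\mathcal T_\Pi}\hat\Pi_t\le\sum_{t\ge0}\Pi_t^{OPT}$.

PROOF. Mark period $r$ if $\tilde M_r>\tilde M_{r-1}$ and $r\in[a_t,a_{t+1})$ for some $t\in\mathcal T_\Pi$ for which $S_t$ occurs. Let $U_r$ be the number of units that the slow system loses in marked periods up to $r$. By (7), it suffices to prove $U_r\le M_r^{OPT}$ for all $r$.

We use induction on $r$. The step is immediate if $r$ is unmarked. If $r$ is marked, with associated index $t$, then

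$$
\tilde M_r=C_r-X_t^P\qquad\text{and}\qquad M_r^{OPT}\ge C_r-X_t^{OPT},
$$

where the inequality uses $R_r=t$. Hence $V_r\le\delta_t$. Because $t\in\mathcal T_\Pi$, some $s<a_t\le r$ has $V_s\ge\delta_t\ge V_r$. Therefore

$$
U_r\le U_s+\tilde M_r-\tilde M_s\le M_s^{OPT}+\big(M_r^{OPT}-M_s^{OPT}\big)=M_r^{OPT}. \qquad\square
$$

The next lemma replaces the two inequalities that failed in Section 3.1. Its proof uses the Harris inequality [2, 4]: two coordinatewise non-decreasing functions of independent random variables have nonnegative covariance, whenever it is defined. The order on any coordinate may be reversed before applying it.

**LEMMA 4.4** *For $1\le t<T$, let $\theta_t=\Pr(t\notin\mathcal T_\Pi\mid F_t,S_t)$. Then*

$$
E[\hat\Pi_t\,\mathbb 1(t\notin\mathcal T_\Pi)\mid F_t]\le\theta_t\,E[\hat\Pi_t\mid F_t], \tag{8}
$$

$$
E[H_t^P\,\mathbb 1(t\in\mathcal T_H)\mid F_t]\ge\theta_t\,E[H_t^P\mid F_t]. \tag{9}
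$$

PROOF. Condition on $F_t$ throughout. This fixes the first $t$ orders of both policies.

*A family of monotone events.* Let $M_s^\circ$ be given by (4) for $OPT$, with all orders after period $t$ replaced by zero. For $t<a\le a_t$, put

$$
\mathcal E_a=[\tilde M_s-M_s^\circ<\delta_t\ \text{ for all } 0\le s<a].
$$

For $s<a_t$ we have $\tilde R_s<t$. Thus $\mathcal E_a$ involves only fixed order quantities, the demands, and $K_{t+1},\dots,K_{a-1}$.

Since $M^\circ_s$ is nonnegative and non-decreasing in $s$, the event $\mathcal E_a$ occurs exactly when $\delta_t>0$ and

$$
(C_s-M_s^\circ)-X^P_{\tilde R_s}<\delta_t\qquad\text{for all } 1\le s<a .
$$

By (5), its indicator is non-increasing in the demands and non-decreasing in the thresholds.

On $[A_t=a]$, no order placed after $t$ arrives before $a$, so $[t\in\mathcal T_H]$ coincides with $\mathcal E_a$. On $S_t$, no such order arrives before $a_t$, so $[t\notin\mathcal T_\Pi]$ coincides with $\mathcal E_{a_t}$. In particular, $\theta_t=\Pr(\mathcal E_{a_t}\mid S_t)$.

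*Two conditional laws.* Up to null events,

$$
\begin{aligned}
S_t&=[K_s>s-t-1\ \text{ for } t<s<a_{t+1}],\\
[A_t=a]&=[K_s>s-t\ \text{ for } t<s<a]\cap[K_a\le a-t].
\end{aligned} \tag{10}
$$

Each event restricts the thresholds separately. Conditional on either one, the future demands and thresholds remain independent, and the demand laws are unchanged.

*Proof of (8).* The slow loss in a period $r\in[a_t,a_{t+1})$ is $(C_r-\tilde M_{r-1}-X_t^P)^+$. By (5) for the slow system, $\tilde\Pi_t$ is non-decreasing in the demands. It does not depend on future thresholds. The Harris inequality gives

$$
E[\tilde\Pi_t\,\mathbb 1(\mathcal E_{a_t})\mid S_t]\le\theta_t\,E[\tilde\Pi_t\mid S_t].
$$

Multiplying by $\Pr(S_t)$ yields (8).

*Proof of (9).* Fix $a$ with $\Pr(A_t=a)>0$. On $[A_t=a]$, Equations (5) and (6) show that $H_t^P$ is non-increasing in the demands and non-decreasing in $K_{t+1},\dots,K_{a-1}$. It depends on no later threshold. Hence

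$$
E[H_t^P\,\mathbb 1(\mathcal E_a)\mid A_t=a]\ \ge\ E[H_t^P\mid A_t=a]\,\Pr(\mathcal E_a\mid A_t=a).
$$

For $t<s<a$, the law of $K_s$ given $K_s>s-t$ stochastically dominates its law given $K_s>s-t-1$. By (10) and the monotonicity of $\mathcal E_a$,

$$
\Pr(\mathcal E_a\mid A_t=a)\ \ge\ \Pr(\mathcal E_a\mid S_t)\ \ge\ \Pr(\mathcal E_{a_t}\mid S_t)=\theta_t .
$$

Averaging over $a$ proves (9). $\square$

The bound $\theta_t$ is the same for every arrival date $a$. This matters because, as in Section 3.1, all of the holding cost may be concentrated on one arrival date.

**LEMMA 4.5** *If $E[H_t^P\mid F_t]\ge E[\hat\Pi_t\mid F_t]$ for $1\le t<T$, then*
$$
E\Big[H_0+\sum_{t\ge0}\hat\Pi_t\Big]\le E[\mathcal C(OPT)].
$$

PROOF. For $t\ge1$, the hypothesis and Lemma 4.4 give

$$
E[\hat\Pi_t\,\mathbb 1(t\notin\mathcal T_\Pi)]\le E[H_t^P\,\mathbb 1(t\in\mathcal T_H)].
$$

Since $0\in\mathcal T_\Pi$, it follows that

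$$
E\Big[\sum_{t\ge0}\hat\Pi_t\Big]\le E\Big[\sum_{t\in\mathcal T_H}H_t^P+\sum_{t\in\mathcal T_\Pi}\hat\Pi_t\Big].
$$

Now apply Lemmas 4.2 and 4.3, and add $E[H_0]$. $\square$

By Lemma 4.1, the policy $B$ satisfies the hypothesis of Lemma 4.5. Using (2) and both lemmas,

$$
E[\mathcal C(B)]\le E\Big[H_0+2\sum_{t\ge0}\Pi_t^B\Big]\le\frac2\gamma\,E\Big[H_0+\sum_{t\ge0}\hat\Pi_t\Big]\le\frac2\gamma\,E[\mathcal C(OPT)].
$$

Together with Section 3.2, this proves the main theorem.

**THEOREM 4.1** *Consider the lost-sales model with Kaplan lead times, independent demands, time-dependent holding costs, and non-increasing ordering and penalty costs.*

*(i) If lead times are bounded, dual-balancing has a worst-case guarantee of $2/\gamma$.*

*(ii) For every stationary lead-time distribution with largest value $m$, its worst-case ratio is exactly $2/\Pr(L=m)$.*

*(iii) For every stationary unbounded lead-time distribution, its worst-case ratio is infinite.*

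*When $L$ is not deterministic, the lower bounds in (ii) and (iii) hold with stationary costs and a single unit of deterministic demand.*

## 5. Extensions

### 5.1 A constant demand rate

In Section 3, a late order is expensive because demand has stopped. A long pipeline has the same effect when demand continues, since the orders already in transit keep the surplus from being used up. In the next example, demand is constant from the first period that an order can reach.

**THEOREM 5.1** *Fix $\gamma\in(0,1)$. Consider instances with stationary costs, $i_0=0$, $T=2N$, and demand equal to zero in periods $1,\dots,N$ and to one thereafter. Let $A_1=N+1$ and $A_t=t+N+1$ for $t\ge3$. Let $A_2=N+3$ with probability $\gamma$, and $A_2=N+2$ otherwise. The supremum over $N$ and $p$ of the ratio of $B$ is at least*
$$
\frac{2}{\gamma(2-\gamma)}>\max\{2,1/\gamma\}.
$$

PROOF. This is a nonstationary Kaplan model. All thresholds equal $N+1$, except that $K_{N+1}=N$, and $K_{N+2}=N$ with probability $1-\gamma$. Call the two scenarios *early* and *late*, according to $A_2$. Every order that arrives within the horizon is placed before the scenario is known.

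Ordering two units in period 1 and one in each later period loses no sales and has expected cost $2-\gamma$.

For $B$, we have $l_1(q)=q-1$ and $\pi_1(q)=\gamma p(2-q)$ on $[1,2]$. Hence $Q_1=2-d$, where $d=1/(1+\gamma p)$. The late scenario loses $d$ units in period $N+2$.

For $q\ge1+d$ we have $\pi_2(q)=0<l_2(q)$, so $Q_2<1+d$. The early scenario thus loses $1+d-Q_2$ units by the end of period $N+3$, and it then has no stock. If $Q_2\le1$, both scenarios have lost at least $d$ units.

Otherwise, put $e=Q_2-1\in(0,d)$. Just before order 3 arrives, the early scenario has lost $d-e$ units, and the late scenario has $e$ units on hand. For $0\le z\le e$,

$$
l_3(1-z)=\gamma(e-z),\qquad \pi_3(1-z)=(1-\gamma)pz .
$$

Balancing gives $z=\lambda e$, where $\lambda=\gamma/(\gamma+(1-\gamma)p)$. The early scenario loses a further $\lambda e$ units, and the late surplus falls to $(1-\lambda)e$. The same calculation applies to orders $4,\dots,N-1$. In total, the early scenario loses $d-e(1-\lambda)^{N-3}$ units.

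In either case, (3) gives $\liminf_{N\to\infty}E[\mathcal C(B)]\ge2pd$. Finally, $2pd\to2/\gamma$ as $p\to\infty$. $\square$

### 5.2 Other balancing policies

Lemma 4.5 suggests balancing against $\hat\Pi_t$ directly. The *slow-balancing policy* $SB$ chooses $Q_t$ so that

$$
l_t(Q_t)=\Pr(S_t)\,E[\tilde\Pi_t\mid F_t]=E[\hat\Pi_t\mid F_t].
$$

The right-hand side requires only a lost-sales calculation with deterministic arrival dates. It is continuous and non-increasing in $Q_t$. If it is positive at zero, then $a_t\le T$, so $l_t$ increases continuously from zero to infinity. A balancing quantity therefore exists.

**THEOREM 5.2** *Under the assumptions of Theorem 4.1(i), slow-balancing has a worst-case guarantee of $1+1/\gamma$. For every stationary bounded lead-time distribution with $\gamma<1$, and every fixed $\beta>0$, the worst-case ratio of $B_\beta$ is at least $1+1/\gamma$.*

PROOF. By (2) and Lemmas 4.1 and 4.5,

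$$
E[\mathcal C(SB)]\le E\Big[H_0+\Big(1+\frac1\gamma\Big)\sum_{t\ge0}\hat\Pi_t\Big]\le\Big(1+\frac1\gamma\Big)E[\mathcal C(OPT)].
$$

For $\beta\le1/\gamma$, the second claim follows from Lemma 3.1. For $\beta>1/\gamma$, change the instance of that lemma by making $D_b$ uniform on $\{0,1\}$. For $t\le m$ we then have $l_t(q)\ge(T-2m)q/2$ and $\pi_t\le p$. So these orders tend to zero uniformly as $T\to\infty$. By (3), the expected cost of $B_\beta$ tends to $(1+\beta)p/2$, while never ordering costs $p/2$. $\square$

### 5.3 General rules based on marginal costs

One might hope to recover a constant guarantee by using $l_t$ and $\pi_t$ in some other way, for instance by minimizing their sum. This is impossible once lead times may be nonstationary.

**THEOREM 5.3** *Fix $\gamma\in(0,1)$. Consider any policy, possibly randomized, whose first order is determined by $l_1$, $\pi_1$, $\gamma$, $T$, $i_0$, the costs and the demand distributions. On some instance with bounded Kaplan lead times of parameter $\gamma$, stationary costs and deterministic demand, its ratio is at least $(1+\gamma^{-1/2})/2$.*

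PROOF. Let $i_0=0$ and $p=\gamma^{-1/2}$, and choose $T$ with $\gamma(T-3)\ge p$. Let $D_3=1$, with all other demands zero. Let $K_2=1$. Let $K_3=\infty$ with probability $\gamma$, and $K_3=1$ otherwise.

In instance I, $K_s=1$ for all $s\ge4$. In instance II, $K_s=\infty$ for $4\le s\le T$, and $K_s=1$ for $s>T$. Both instances have parameter $\gamma$, and in both

$$
l_1(q)=q+(T-2)(q-1)^+,\qquad \pi_1(q)=\gamma p(1-q)^+ .
$$

So $x=E[\min\{Q_1,1\}]$ is the same in both.

In instance I, each unit of the second order incurs an expected holding cost of at least $\gamma(T-3)\ge p$. The policy therefore costs at least $x+p(1-x)$. Ordering one unit in period 1 costs 1.

In instance II, the policy costs at least $x+\gamma p(1-x)$. Ordering one unit in period 2 costs $\gamma p=1/p$.

The two ratios are at least $x+p(1-x)$ and $px+1-x$. These bounds sum to $1+p$, so one of them is at least $(1+p)/2$. $\square$

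Our lower bounds apply to the stated classes of policies. They do not exclude an efficient policy that looks ahead to the costs of future orders and has a guarantee independent of $\gamma$. Also, each of our counterexamples has either nonstationary demands or nonstationary lead times. Whether dual-balancing retains the factor 2 when demands, costs and lead times are all stationary remains open.
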